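\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{geometry}

\newcommand{\var}{\text{var}}
\newcommand{\tr}{\text{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\res}{\hat{\varepsilon}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{A projection proof for regression assisted inference in paired experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a paired experiment, the sample average treatment effect can be estimated by the intercept in a regression of outcome differences on covariate differences, with or without the centered pair means of the covariates. Fogarty proved that the two intercepts share a Gaussian limit under randomization alone, and that their usual standard errors are asymptotically conservative. We give a simpler proof of both results at full strength. The hat matrix of the covariate differences has a diagonal expectation, so with high probability it nearly annihilates any fixed subspace of bounded dimension. Together with the fact that a residual vector is no longer than the response vector, this controls both intercepts at once. No random matrix is inverted or shown to converge. The proof of the Gaussian limit needs no moment, rank or convergence condition on the pair means, and the same argument gives a bound in finite samples.
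\end{abstract}

\section{Introduction}

Pairing units before randomization reduces covariate differences between treated and control units, but seldom removes them \citep{gre04}. It is natural to adjust for what remains by least squares. In the tradition of \citet{fre08} and \citet{lin13}, such an adjustment is judged by its randomization distribution, with the potential outcomes held fixed and no linear model assumed. \citet{fog18a} carried out this program for pairs. His main theorem states that two regression intercepts are asymptotically equivalent to one infeasible estimator, which is asymptotically Gaussian. His second theorem gives the limits of their variance estimators.

Fogarty's proof rests on three lemmas. They give the probability limits of the Gram matrix of the regressors, of the cross products with the response and the intercept column, and of the denominators of the intercepts. Matrix inversion then gives the limits of all the fitted slopes, and these are substituted into the estimators. The textbook account of \citet[\S 7.4.2]{din23} refers to Fogarty for the rigorous argument. The closest later work is that of \citet{che26}, who expand the first of the two estimators in terms of a hat matrix. Their expansion allows high leverage, and so says more than Fogarty's theorem about that estimator, but it does not cover the regression that includes pair means. See also \citet{bai24} for a superpopulation analysis of pairs, and \citet{lei21} for the role of leverage under complete randomization.

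Here we avoid solving for the regression coefficients. Whatever values they take, the vector that must be controlled lies in one fixed subspace of small dimension, and a single expectation controls that whole subspace. Sections \ref{sec:notation}--\ref{sec:var} state Fogarty's results and explain the argument, and \S\ref{sec:finite} records what else it yields. Complete proofs are in the appendix. The main theorem requires only \S\S\ref{app:lemma}--\ref{app:one}.

\section{Pairs, covariates and random signs}\label{sec:notation}

We follow the notation and numbering of the arXiv version of \citet{fog18a}. Unit $j\in\{1,2\}$ of pair $i\in\{1,\dots,n\}$ has covariates $x_{ij}$ and potential outcomes $r_{Tij}$ and $r_{Cij}$. The collection $\cF$ of these quantities is held fixed in all probability statements, and may change with $n$. Set $V_i=1$ if the first unit of pair $i$ is treated and $V_i=-1$ if the second is. The $V_i$ are independent fair signs. The matrix $V=\text{diag}(V_1,\dots,V_n)$ is symmetric and orthogonal.

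Let $f$ and $g$ be transformations of the covariates with values in $\mathbb{R}^{K_D}$ and $\mathbb{R}^{K_M}$, where $K_D+K_M+1<n$. The matrix $D$ has rows $d_i^T$, with $d_i=f(x_{i1})-f(x_{i2})$. The matrix $M$ has rows $m_i^T$, obtained by centering the pair means $\{g(x_{i1})+g(x_{i2})\}/2$ at their average over the pairs. Thus $e^TM=0$, where $e$ is the vector of $n$ ones. Put $A=(VD,M)$.

For any matrix $B$, let $H_B$ be the orthogonal projection onto its column space. The projection for the treated-minus-control covariate differences is
\[
H=H_{VD}=VH_DV.
\]
Its diagonal entries are the leverages $h_1,\dots,h_n$ of $D$, which are not random. Write $h=\max_i h_i$, and $\|\cdot\|$ for the Euclidean norm.

\section{The estimand and the paired differences}

Let $\Delta_i=\sum_{j=1}^2(r_{Tij}-r_{Cij})/2$ be the mean effect in pair $i$. The estimand is $\bar\tau=n^{-1}e^T\Delta$. With $\ell_{ij}=(r_{Tij}+r_{Cij})/2$ and $\eta_i=\ell_{i1}-\ell_{i2}$, the vector of treated-minus-control outcome differences is
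\[
Y=\Delta+V\eta .
\]
Both $\Delta$ and $\eta$ are fixed. The unadjusted estimator $n^{-1}e^TY$ therefore has mean $\bar\tau$ and variance $n^{-2}\|\eta\|^2$; see \citet{ima08}.

\section{The two intercept estimators}\label{sec:reg}

Let $\hat\tau_{R1}$ be the coefficient of $e$ in the least squares fit of $Y$ on $(e,VD)$, and let $\hat\tau_{R2}$ be its coefficient in the fit on $(e,VD,M)$. If the coefficients are not unique, any solution may be taken. We show in \S\ref{app:two} that the intercepts are unique with probability tending to one. Limits are taken as $n\to\infty$ with $K_D$ and $K_M$ fixed, under Fogarty's two conditions.

\begin{condition}\label{cond:1}
The averages over $i$ of $\Delta_i^4$, $\eta_i^4$, $d_{ik}^4$ and $m_{ik'}^4$ are less than a constant $C$, for all $n$, $k$ and $k'$.
\end{condition}

\begin{condition}\label{cond:2}
Each of $\bar\tau$, $n^{-1}\|\Delta\|^2$, $n^{-1}\|\eta\|^2$, $n^{-1}D^T\eta$ and $n^{-1}M^T\Delta$ has a finite limit. Moreover, $n^{-1}D^TD\to\Sigma_D$ and $n^{-1}M^TM\to\Sigma_M$, with $\Sigma_D$ and $\Sigma_M$ invertible.
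\end{condition}

Put $\beta_D=\lim(D^TD)^{-1}D^T\eta$ and $\beta_M=\lim(M^TM)^{-1}M^T\Delta$. The infeasible estimator is $\hat\tau_{R*}=n^{-1}e^T(Y-VD\beta_D)$.

\begin{theorem}[\citealp{fog18a}]\label{thm:1}
If Conditions \ref{cond:1} and \ref{cond:2} hold, then
\[
n^{1/2}(\hat\tau_{R1}-\hat\tau_{R*})=o_p(1),\qquad n^{1/2}(\hat\tau_{R2}-\hat\tau_{R*})=o_p(1),
\]
and $n^{1/2}(\hat\tau_{R*}-\bar\tau)$ has the limiting distribution $N(0,\sigma^2_{R*})$, where
\[
\sigma_{R*}^2=\lim_{n\to\infty} n^{-1}\|\eta\|^2-\beta_D^T\Sigma_D\beta_D .
\]
\end{theorem}

The idea of the proof is as follows. Subtract from $\Delta$ the part of the fit contributed by $e$ and $M$, and call the result $s$. The normal equations show that the intercept differs from $\hat\tau_{R*}$ by $n^{-1}(He)^T(Hs)$, up to sign and a negligible term. The vector $He$ has mean squared length at most $K_D$, so it is enough that $\|Hs\|=o_p(n^{1/2})$.

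The vector $s$ depends on the assignment in a complicated way, but it always lies in the span of $\Delta$, $e$ and the columns of $M$. Random signs make the column space of $VD$ almost perpendicular to that fixed span, so $Hs$ is negligible compared with $(I-H)s$. Finally, $(I-H)s$ has length $O(n^{1/2})$, because the regression residual does. This reasoning is the same whether or not $M$ is in the regression, which explains why the two estimators have the same limit.

\section{Conservative standard errors}\label{sec:var}

The usual homoskedastic variance estimator for the second intercept is
\[
S^2_{R2}=\frac{(Y-\hat\tau_{R2}e)^T(I-H_A)(Y-\hat\tau_{R2}e)}{(n-K_D-K_M-1)\,e^T(I-H_A)e}.
\]
Replacing $(\hat\tau_{R2},H_A,K_M)$ by $(\hat\tau_{R1},H,0)$ gives $S^2_{R1}$. Either may be defined arbitrarily when its denominator vanishes.

\begin{theorem}[\citealp{fog18a}]\label{thm:2}
Let Conditions \ref{cond:1} and \ref{cond:2} hold, and put $\sigma^2_\Delta=\lim n^{-1}\|\Delta-\bar\tau e\|^2$. Then, in probability,
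\begin{align*}
nS^2_{R1}-\var(n^{1/2}\hat\tau_{R*}\mid\cF)&\to\sigma_\Delta^2\geq 0,\\
nS^2_{R2}-\var(n^{1/2}\hat\tau_{R*}\mid\cF)&\to\sigma_\Delta^2-\beta_M^T\Sigma_M\beta_M
=\lim_{n\to\infty}n^{-1}\|(I-H_M)(\Delta-\bar\tau e)\|^2\geq0 .
\end{align*}
\end{theorem}

\begin{corollary}[\citealp{fog18a}]\label{cor:1}
In the setting of Theorem \ref{thm:2}, $n(S^2_{R1}-S^2_{R2})\to\beta_M^T\Sigma_M\beta_M\geq0$ in probability.
\end{corollary}

No further lemma is needed for these results. The bound that proves Theorem \ref{thm:1} also shows that the residual vector is close to the sum of two nearly orthogonal vectors. One is $V(\eta-D\beta_D)$, which accounts for the true variance. The other is the part of $\Delta$ left unexplained by the nonrandom regressors, which accounts for the excess.

\section{Weaker conditions and finite samples}\label{sec:finite}

The proofs use Condition \ref{cond:1} only through its consequence
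\begin{equation}\label{eq:max}
\max_i\,(\eta_i^2+\|d_i\|^2)=o(n).
\end{equation}
If the experiments are initial segments of one infinite sequence of pairs, then \eqref{eq:max} already follows from Condition \ref{cond:2}. Indeed, when the averages of a nonnegative sequence $a_i$ have a finite limit, $a_n/n\to0$ and hence $\max_{i\le n}a_i/n\to0$. In that case Condition \ref{cond:1} can be deleted from both theorems.

The proof of Theorem \ref{thm:1} asks of $\Delta$ only that $\|\Delta\|^2=O(n)$. It asks of $M$ only that its columns be nonrandom, centered and bounded in number. With no regularity conditions at all, the argument gives the following bound.

\begin{proposition}\label{prop:1}
Put $\tilde\tau=n^{-1}e^T(Y-VH_D\eta)$ and
\[
L=n^{-1/2}\big\{\|(I-H_M)(\Delta-\bar\tau e)\|+2\|(I-H_D)\eta\|\big\}.
\]
If $0<\alpha<1$ and $4(K_M+2)h\le\alpha$, then with probability at least $1-\alpha$,
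\[
n^{1/2}|\hat\tau_{R2}-\tilde\tau|\le \alpha^{-1}L\,\{8K_D(K_M+2)h\}^{1/2}.
\]
The same holds for $\hat\tau_{R1}$ with $K_M=0$ and $H_M=0$.
\end{proposition}

Equivalence with $\tilde\tau$ thus persists with growing numbers of covariates, provided that $L$ is bounded and $K_D(K_M+2)h\to0$. For fixed $K_M$ this parallels a leverage condition of \citet{lei21}. We do not claim that the bound is sharp.

\section{Discussion}

Several ingredients of the proof are classical. Projecting out a block of regressors is the device of \citet{fri33} and \citet{lov63}. The use of maximal leverage in least squares asymptotics goes back at least to \citet{hub73}. Fact \ref{fact:1} below is the standard formula for the mean of a quadratic form, which \citet{fog18b} applies to hat matrices in finely stratified experiments. Sign-flipped regressor subspaces also appear in the analysis of sign-perturbed sums by \citet{sze24}. Identity \eqref{eq:error} is a coordinate-free form of the familiar product of covariate imbalance and slope error, used by \citet{lin13} and \citet{fog18a}. When $M$ is absent, its finite-sample version can be rearranged to give the leading term of \citet{che26}.

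The simplification lies in how the second factor of that product is bounded. Lemma \ref{lem:1} holds simultaneously for all possible coefficients of $e$ and $M$. It replaces the three limit lemmas of \citet{fog18a} and the matrix inversion that follows them, and the coefficients of $M$ never have to be analyzed. Fogarty's remarks on heteroskedasticity consistent standard errors and on superpopulation inference lie outside his two theorems, and we have not treated them.

\appendix

\section{A Fact and a Lemma}\label{app:lemma}

The first regression is the case $K_M=0$, $H_M=0$ of the second. We therefore treat them together, writing $\hat\tau$ and $S^2$ for the intercept and its variance estimator.

\begin{fact}\label{fact:1}
Since $V_i^2=1$ and $E(V_iV_j)=0$ for $i\ne j$, any fixed $n\times n$ matrix $B$ and fixed vector $x$ satisfy $E(x^TVBVx)=\sum_iB_{ii}x_i^2$. Taking $B=H_D$ gives
\[
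E\|Hx\|^2\le h\|x\|^2,\qquad E\|He\|^2=\tr(H_D)\le K_D .
\]
\end{fact}

\begin{lemma}\label{lem:1}
Let $\cS$ be the span of $\Delta$, $e$ and the columns of $M$. There is a random variable $\delta\geq0$ with $E(\delta)\le(K_M+2)h$ such that, for every assignment and every $s\in\cS$,
\[
\|Hs\|^2\le\delta\|s\|^2,\qquad\text{or equivalently}\qquad(1-\delta)\|Hs\|^2\le\delta\|(I-H)s\|^2 .
\]
\end{lemma}

\begin{proof}
Fix an orthonormal basis $b_1,\dots,b_k$ of $\cS$, where $k\le K_M+2$, and put $\delta=\sum_j\|Hb_j\|^2$. Fact \ref{fact:1} gives $E(\delta)\le kh$. If $s=\sum_jc_jb_j$, then $\|Hs\|\le\sum_j|c_j|\,\|Hb_j\|\le\delta^{1/2}\|s\|$ by the Cauchy--Schwarz inequality. The second form follows from $\|s\|^2=\|Hs\|^2+\|(I-H)s\|^2$.
\end{proof}

\section{Proof of Theorem 1}\label{app:one}

Put $u=\eta-D\beta_D$, so that $\hat\tau_{R*}-\bar\tau=n^{-1}e^TVu$. Condition \ref{cond:1} bounds each $\eta_i^2$ and $d_{ik}^2$ by $(Cn)^{1/2}$, which gives \eqref{eq:max}. Condition \ref{cond:2} gives $(D^TD)^{-1}=O(n^{-1})$ and $D^Tu=o(n)$. Hence we have the deterministic relations
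\begin{equation}\label{eq:det}
\begin{aligned}
&h=\max_i d_i^T(D^TD)^{-1}d_i\to0, &\quad& \|H_Du\|^2=u^TD(D^TD)^{-1}D^Tu=o(n),\\
&\max_iu_i^2=o(n), && \|u\|^2=\|\eta\|^2-\|D\beta_D\|^2-2\beta_D^TD^Tu=n\sigma^2_{R*}+o(n).
\end{aligned}
\end{equation}

Write the least squares fit as $Y=\hat\tau e+VD\hat\beta_D+M\hat\beta_M+\res$, and set $s=\Delta-\hat\tau e-M\hat\beta_M\in\cS$. The projection $I-H$ fixes $\res$ and annihilates $VD$, so
\begin{equation}\label{eq:resid}
\res=(I-H)(s+Vu).
\end{equation}
Using first $e^TM=0$ and then $e^T\res=0$,
\begin{equation}\label{eq:error}
n(\hat\tau_{R*}-\hat\tau)=e^T(s+Vu)=(He)^TH(s+Vu).
\end{equation}
Since $\|\res\|\le\|Y\|\le\|\Delta\|+\|\eta\|$, equation \eqref{eq:resid} gives $\|(I-H)s\|\le\|\res\|+\|u\|=O(n^{1/2})$. In Lemma \ref{lem:1} we have $\delta=o_p(1)$, because $h\to0$. Therefore $\|Hs\|=o_p(n^{1/2})$, and
\begin{equation}\label{eq:small}
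\|H(s+Vu)\|\le\|Hs\|+\|H_Du\|=o_p(n^{1/2}).
\end{equation}
As $\|He\|=O_p(1)$ by Fact \ref{fact:1}, the right side of \eqref{eq:error} is $o_p(n^{1/2})$. This proves both equivalences.

The characteristic function of $n^{1/2}(\hat\tau_{R*}-\bar\tau)=n^{-1/2}\sum_iV_iu_i$ at a fixed $t$ is, for large $n$,
\[
\prod_{i=1}^n\cos(n^{-1/2}tu_i)
=\exp\left[-\frac{t^2\|u\|^2}{2n}\Big\{1+O\big(n^{-1}\max_iu_i^2\big)\Big\}\right],
\]
because $\log\cos y=-(y^2/2)\{1+O(y^2)\}$ for $|y|\le1$. By \eqref{eq:det} this tends to $\exp(-t^2\sigma^2_{R*}/2)$. L\'evy's continuity theorem completes the proof, including the case $\sigma^2_{R*}=0$. \qed

\section{Proof of Theorem 2}\label{app:two}

Since $(I-H_A)(Y-\hat\tau e)=\res$,
\begin{equation}\label{eq:S}
nS^2=\frac{n}{e^T(I-H_A)e}\cdot\frac{\|\res\|^2}{n-K_D-K_M-1}.
\end{equation}
The first denominator is the squared distance from $e$ to the column space of $A$. Each vector $e-Mc$ lies in $\cS$ and has squared length $n+\|Mc\|^2\geq n$. When $\delta<1$, Lemma \ref{lem:1} thus gives
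\[
n\geq e^T(I-H_A)e=\min_c\|(I-H)(e-Mc)\|^2\geq(1-\delta)n .
\]
So the first factor in \eqref{eq:S} tends to one in probability. The same inequality shows that when $\delta<1$ the intercept is unique and equals $e^T(I-H_A)Y/\{e^T(I-H_A)e\}$.

For the second factor, let $Q=n^{-1}ee^T+H_M$ be the projection onto the span of $e$ and the columns of $M$, and put $w=(I-Q)\Delta=(I-H_M)(\Delta-\bar\tau e)$. We have $Q\res=0$ and $(I-Q)s=w$, so applying $I-Q$ to \eqref{eq:resid} yields
\[
\res=w+(I-Q)Vu-(I-Q)H(s+Vu).
\]
The last term has length $o_p(n^{1/2})$ by \eqref{eq:small}, and $\|\res\|=O(n^{1/2})$. Hence
\[
\|\res\|^2=\|w\|^2+\|u\|^2+2w^TVu-\|QVu\|^2+o_p(n).
\]
The two terms containing $V$ are $o_p(n)$, since Fact \ref{fact:1} with $B=ww^T$ and with $B=Q$ gives
\[
E\{(w^TVu)^2\}\le\|\Delta\|^2\max_iu_i^2=o(n^2),\qquad E\|QVu\|^2\le(K_M+1)\max_iu_i^2=o(n).
\]
Now $\var(n^{1/2}\hat\tau_{R*}\mid\cF)=n^{-1}\|u\|^2$, so \eqref{eq:S} becomes
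\[
nS^2-\var(n^{1/2}\hat\tau_{R*}\mid\cF)=n^{-1}\|w\|^2+o_p(1).
\]
Finally, $\|w\|^2=\|\Delta-\bar\tau e\|^2-\Delta^TH_M\Delta$. The last term is absent for the first regression. For the second, $n^{-1}\Delta^TH_M\Delta\to\beta_M^T\Sigma_M\beta_M$ by Condition \ref{cond:2}. This proves the theorem, and subtracting the two limits gives Corollary \ref{cor:1}. \qed

\section{Proof of Proposition 1}

Identities \eqref{eq:resid} and \eqref{eq:error} hold with any vector $b$ in place of $\beta_D$. Choose $b$ with $Db=H_D\eta$. Then $\hat\tau_{R*}$ is replaced by $\tilde\tau$, while $u=(I-H_D)\eta$ and $HVu=0$. With $Q$ and $w$ as in \S\ref{app:two}, the least squares property gives
\[
\|\res\|\le\|Y-Q\Delta-VDb\|=\|w+Vu\|\le\|w\|+\|u\|.
\]
Thus $\|(I-H)s\|\le\|w\|+2\|u\|=n^{1/2}L$ by \eqref{eq:resid}. Whenever $\delta\le1/2$, identity \eqref{eq:error} and Lemma \ref{lem:1} give
\[
n^{1/2}|\hat\tau-\tilde\tau|\le n^{-1/2}\|He\|\,\|Hs\|\le(2\delta)^{1/2}\|He\|\,L .
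\]
By Markov's inequality, with probability at least $1-\alpha$ we have both $\delta\le2(K_M+2)h/\alpha\le1/2$ and $\|He\|^2\le2K_D/\alpha$. Substituting these two bounds proves the claim. \qed

\end{document}
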